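# Estimating Totally Positive Bivariate Tails Beyond the Data, at Most Thresholds and Without Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators of a joint tail probability $p\ll 1/n$ normally rest on an asymptotic model for the tail. We show that no such model is needed at most thresholds if the pair is asymptotically independent, has continuous margins, and has a totally positive survival function. Here "most" refers to the intensity of Pareto records. At these thresholds the upper-tail dependence copula is close to independence, and a ratio of three counts estimates the joint tail with vanishing relative error, over a range in which the tail contains no observation. Suppose further that tail dependence decays like a power, as for Gaussian copulas, and that $np=e^{-a}$ with $0\le a=o(\log n)$. Then the error in $\log p$ at most thresholds is of order at most $(a+\log\log n)^2/\log n$. This order is minimax in a neighbourhood of every such law, even with known margins. For min-infinitely divisible laws in dimension $d$ whose record intensity has the same order as under independence, the minimax order at most thresholds is $(a+\log\log n)^d/(\log n)^{d-1}$.

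## 1 Introduction

The Peaks-Over-Threshold (POT) method extrapolates by means of a limit law for excesses. Di Bernardino, Maume-Deschamps and Prieur, in *Estimating bivariate tail*, carry it to two dimensions. They combine the Pickands-Balkema-de Haan Theorem for the margins with the following result.

**Theorem A** (Juri and Wüthrich (2003), Theorem 2.3) *Let the survival copula $C^*$ of $(X,Y)$ be symmetric, with $C^*(t,t)>0$ for $t>0$. Suppose that $C^*(tx,t)/C^*(t,t)$ converges, as $t\downarrow0$, to a continuous strictly increasing function of $x\ge 0$. Then the copula of $(X,Y)$, given that both variables exceed their $(1-t)$-quantiles, converges.*

For a known copula of this kind, and heavy-tailed margins satisfying a second-order condition, they show that the absolute error of their estimator tends to zero. Since tail probabilities tend to zero too, the underlying question concerns the relative error. Under which assumptions, and how far beyond the data, can one estimate
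$$S(x,y)=\mathbb P[X>x,Y>y]$$
when the copula is unknown?

Existing answers assume that the joint tail is asymptotically regular. Drees and de Haan (2015) use multivariate regular variation. Under asymptotic independence, Draisma et al. (2004) and Lalancette, Engelke and Volgushev (2021) use the model of Ledford and Tawn (1997) with a rate of convergence. De Valk (2016) uses a large deviation principle and obtains $\log\hat p/\log p\to1$. Closest to the present work, Wadsworth and Tawn (2013, Section 3) show that joint excesses along a ray become independent. They assume regular variation on every ray, a differentiable index, and a smoothness condition on the slowly varying factor.

We replace such assumptions by one inequality:
$$S(x,y)\,S(x',y')\ \ge\ S(x,y')\,S(x',y),\qquad x\le x',\ y\le y'. \tag{P}$$
This is total positivity of order two of $S$, or the right corner set increasing property of Harris (1970). It holds for every totally positive density and every inverted max-stable law. It places no restriction on the margins, and it implies none of the limit relations above (Example 2).

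Under (P) and asymptotic independence we prove three things.

1. The upper-tail dependence copula is close to the independence copula at all but a vanishing proportion of thresholds (Theorem 3).
2. Outside a vanishing proportion of thresholds, a rank-based estimator recovers the joint tail with vanishing relative error, over a range in which $nS(x,y)\to0$. It also gives asymptotically exact confidence intervals (Corollary 5 and Theorem 6).
3. The range and the rate are optimal (Theorem 7). If tail dependence decays like a power, the range is
$$S(x,y)\ \ge\ n^{-1}\exp\{-o(\sqrt{\log n})\}.$$

To our knowledge, this is the first consistent extrapolation of a joint tail from qualitative dependence assumptions alone. The price is an exceptional set of thresholds. It depends on the law, and it may contain the diagonal (Example 3). At a prescribed threshold we obtain only a one-sided bound.

Several ingredients are classical. The decomposition of $S$ by cross-ratios underlies the estimator of Dabrowska (1988). Our estimators have the algebraic form of capture-recapture estimators (Fienberg (1972)). Theorem 3(ii) adapts the inequality of Diaconis and Graham (1977) between inversions and Spearman's footrule. The main new tool is Proposition 2, which bounds the measure of the thresholds at which a local cross-ratio is large.

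Section 2 studies the threshold copulas. Section 3 constructs the estimator, Section 4 gives its convergence, and Section 5 its optimality. Section 6 treats higher dimensions and Section 7 contains examples. The longer proofs are in the Appendix.

**Remark 1** The observations $(X_i,Y_i)$ are i.i.d. with unknown continuous margins. Our estimators and conclusions are invariant under the probability integral transform, so we carry out the analysis with standard exponential margins. We write $\mathcal P$ for the class of laws with these margins that satisfy (P). The letters $c,C$ denote positive universal constants, which may change from line to line.

## 2 On threshold copulas without a limit assumption

**Definition 1** [Upper-tail dependence copula] For a threshold $z=(x,y)$ and $s\ge x$, $t\ge y$, put
$$f(s)=S(s,y)/S(z),\qquad g(t)=S(x,t)/S(z).$$
The survival copula of the joint excesses over $z$ is defined by $C_z^*(f(s),g(t))=S(s,t)/S(z)$.

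Let $\Pi(u,v)=uv$. Condition (P) says exactly that $C^*_z\ge\Pi$ at every threshold.

**Definition 2** [Hazard measure] For a law $P\in\mathcal P$, let $H(dz)=P(dz)/S(z)$. With $D_T=[0,T]^2$, let
$$H_T(B)=H(B\cap D_T)/H(D_T).$$

An observation is a *Pareto record* if no earlier observation exceeds it in both coordinates. The expected number of records that ever fall in $B$ is $\sum_{j\ge1}\int_B(1-S)^{j-1}dP=H(B)$. Thus $H_T$ is the distribution of a typical record among the thresholds whose marginal return periods are at most $e^T$. For independent variables it is uniform on $D_T$.

We measure the strength of asymptotic independence by
$$\chi(t)=\mathbb P[Y>t\mid X>t],\qquad L_T=\frac1T\int_0^T\log\frac1{\chi(t)}\,dt .$$
Asymptotic independence means $\chi(t)\to0$, and it implies $L_T\to\infty$. If $\chi(t)$ is eventually bounded by a positive power of the marginal probability $e^{-t}$, then $L_T$ is of order $T$.

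Under (P) we have $S(x,y)\ge e^{-x-y}$. Hence $\Lambda=-\log S$ satisfies $x\vee y\le\Lambda(x,y)\le x+y$. The following representation is known.

**Theorem B** (Balkema and Resnick (1977); see also Joe (1997), Chapter 2) *A law belongs to $\mathcal P$ if and only if*
$$\Lambda(x,y)=\nu\{\xi:\ \xi_1\le x\text{ or }\xi_2\le y\}$$
*for a measure $\nu$ on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ whose two margins, restricted to $(0,\infty)$, are Lebesgue measure. It is then the law of the componentwise minimum of a Poisson process with intensity $\nu$.*

We call $\nu$ the exponent measure and write $\mu$ for its restriction to $(0,\infty)^2$. The measure $\mu$ charges no horizontal or vertical line, and $\mu(D_T)\le T$. For $u\le x$ and $v\le y$,
$$\nu((u,x]\times(y,\infty])=\Lambda(x,y)-\Lambda(u,y), \tag{2.1}$$
$$S(x,y)=\frac{S(u,y)\,S(x,v)}{S(u,v)}\;e^{\mu((u,x]\times(v,y])}. \tag{2.2}$$
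We also use (2.1) with the coordinates exchanged.

Call $(\xi,\zeta)$ an *inversion* if $\xi_1<\zeta_1$ and $\zeta_2<\xi_2$, and call $(\xi_1,\zeta_2)$ its *corner*. Let $m(B)$ be the $\nu\otimes\nu$-measure of the inversions with corner in $B$.

**Lemma 1** *For $P\in\mathcal P$ we have $H=\mu+m$. The measure $m$ has Lebesgue density $\lambda_1\lambda_2\le1$, where*
$$\lambda_1(x,y)=\nu(\xi_2>y\mid\xi_1=x),\qquad \lambda_2(x,y)=\nu(\xi_1>x\mid\xi_2=y).$$

*Proof:* Almost surely, the minimum of the Poisson process is either one of its points or the corner of a unique inversion formed by two of its points. Such a candidate $z$ is the minimum when all other points exceed $z$. By the Mecke equation (Theorem C in the Appendix), $P(dz)=S(z)(\mu+m)(dz)$. Disintegrating $\nu$ along its Lebesgue margins gives the density of $m$. □

For $z=(x,y)$ and $b\ge1$, define the compact intervals
$$I_b(z)=\{s\ge0:|\Lambda(s,y)-\Lambda(z)|\le b\},\qquad J_b(z)=\{t\ge0:|\Lambda(x,t)-\Lambda(z)|\le b\},$$
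and put
$$\beta_b(z)=\mu(I_b(z)\times J_b(z)),\qquad E_b=\{z:\Lambda(z)-x\vee y<b\}.$$
Outside $E_b$, lowering either coordinate alone can multiply $S(z)$ by $e^b$. The quantity $\beta_b(z)$ bounds the exponent in (2.2) for moves of that size.

**Proposition 2** *For $P\in\mathcal P$, $b\ge1$ and $\varepsilon,T>0$,*
$$H(E_b\cap D_T)\le3bT,\qquad H\{z\in D_T:\beta_b(z)>\varepsilon\}\le\frac{13(b+\varepsilon)^2}{\varepsilon}\,T .$$

*Proof:* Fix $\zeta$ with $\zeta_2=y\le T$. By (2.1), the points $\xi$ with $\xi_2>y$ and $\Lambda(\xi_1,y)-\Lambda(0,y)<b$ have $\nu$-measure at most $b$. The symmetric bound also holds, so $m(E_b\cap D_T)\le2bT$. Adding $\mu(D_T)\le T$ gives the first inequality.

For the second, note that $(b+\varepsilon)^2/\varepsilon\ge4b$. If $T<b$, then $H(D_T)\le T+T^2\le2bT$ and there is nothing to prove. Assume $b\le T$.

Call an inversion with corner $z\in D_T$ *short* if $\xi_2\in J_b(z)$ or $\zeta_1\in I_b(z)$, and *long* otherwise. For fixed $\xi$, the first condition requires $\xi_2<\infty$ and $\Lambda(\xi)-\Lambda(\xi_1,\zeta_2)\le b$. By (2.1), the corresponding $\zeta$ have measure at most $b$. Hence the short inversions have measure at most $2bT$.

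Let $M$ be the measure of the long inversions whose corner $z=(x,y)$ satisfies $\beta_b(z)>\varepsilon$. Call $q\in I_b(z)\times J_b(z)$ a *witness* for such an inversion if the rectangle with opposite vertices $q$ and $z$ has $\mu$-measure at most $\varepsilon$. Shrink $I_b(z)\times J_b(z)$ continuously towards $z$ until its $\mu$-measure equals $\varepsilon$. Every point of the resulting rectangle is a witness. So the witnesses of each inversion have $\mu$-measure at least $\varepsilon$.

Now fix $q$ and consider the inversions for which it is a witness. By (2.2),
$$|\Lambda(x,q_2)-\Lambda(q)|\le|\Lambda(x,y)-\Lambda(q_1,y)|+\varepsilon\le b+\varepsilon .$$
Since the inversion is long, $\xi_2>q_2$. Thus $\xi\in I_{b+\varepsilon}(q)\times(q_2,\infty]$, a set of $\nu$-measure at most $2(b+\varepsilon)$ by (2.1). The same argument applies to $\zeta$.

Finally, $q_1\le\Lambda(q_1,y)\le2T+b\le3T$, so all possible witnesses together have $\mu$-measure at most $3T$. Fubini's theorem gives
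$$\varepsilon M\le 3T\cdot4(b+\varepsilon)^2.$$
The measure to be bounded is at most $T+2bT+M$, which proves the claim. □

**Theorem 3** *For every $P\in\mathcal P$ and all $\varepsilon,T>0$:*

*(i)* $H\{z\in D_T:\|C_z^*-\Pi\|_\infty>\varepsilon\}\le160\,T/\varepsilon$;

*(ii)* $TL_T\le H(D_T)\le T(1+2L_T)$.

*In particular, under asymptotic independence,*
$$H_T\{z:\|C_z^*-\Pi\|_\infty>\varepsilon\}\le\frac{160}{\varepsilon L_T}\longrightarrow0 .$$

*Proof:* (i) Let $(s,t)\ge z$, and choose the integer $j\ge1$ with $f(s)\wedge g(t)\in(e^{-j},e^{1-j}]$. By (2.2),
$$0\le \frac{S(s,t)}{S(z)}-f(s)g(t)=\frac{S(s,t)}{S(z)}\Big(1-e^{-\mu((x,s]\times(y,t])}\Big). \tag{2.3}$$
The right side is at most $e^{1-j}(1\wedge\beta_j(z))$. If it exceeds $\varepsilon$, then $\varepsilon e^{j-1}<1$ and $\beta_j(z)>\varepsilon e^{j-1}$. By Proposition 2, the measure in (i) is at most
$$\frac{13T}{\varepsilon}\sum_{j\ge1}(j+1)^2e^{1-j}\le\frac{160T}\varepsilon .$$

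(ii) Put $w(t)=\log(1/\chi(t))$. Then
$$w(t)=\nu\{\xi_1\le t<\xi_2\}=\nu\{\xi_2\le t<\xi_1\}.$$
The inversions with $\xi_1\le\zeta_2\le T$ have measure at most $\int_0^Tw$. So do those with $\zeta_2<\xi_1\le T$. With Lemma 1 this gives the upper bound.

For fixed $\xi$, the points $\zeta$ with $\zeta_2<\xi_2\wedge T$ have measure $\xi_2\wedge T$, and those with $\zeta_1\le\xi_1$ have measure $\xi_1$. Therefore
$$m(D_T)\ge\int_{\{\xi_1\le T\}}(\xi_2\wedge T-\xi_1)^+\,\nu(d\xi)=\int_0^Tw(t)\,dt .\qquad\square$$

**Remark 2** Suppose $H(B\cap D_T)\le KT$ for all $T$, as in (i). The expected number of records in $B$ among the first $n$ observations is $\int_B\{1-(1-S)^n\}\,dH$. The integrand at $(x,y)$ is at most $\mathbb P[\max_{i\le n}X_i\ge x\vee y]$, so this number is at most $K(1+\log n)$. The expected number of all records is at least $(1-e^{-1})H(D_{(\log n)/2})$, which is of larger order when $L_T\to\infty$. Thus $B$ receives a vanishing share of the expected number of records.

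## 3 Estimating the tail of bivariate distributions

Let $N(s,t)=\#\{i\le n:X_i\ge s,\ Y_i\ge t\}$. Fix a threshold $z=(x,y)$ and an integer $k\ge1$. Define two auxiliary thresholds:

- $\hat u$ is the smaller of $x$ and the $k$-th largest $X_i$ among the observations with $Y_i\ge y$;
- $\hat v$ is the smaller of $y$ and the $k$-th largest $Y_i$ among the observations with $X_i\ge x$.

The estimator is
$$\hat S(s,t)=\frac{N(s,\hat v)\,N(\hat u,t)}{n\,N(\hat u,\hat v)},\qquad s\ge x,\ t\ge y . \tag{3.1}$$
We set $\hat S=0$ if $\hat u$ or $\hat v$ does not exist. Otherwise, with $\hat k=k\vee N(z)$, the estimate of $p=S(z)$ is almost surely
$$\hat p=\hat S(z)=\frac{\hat k^2}{n\,N(\hat u,\hat v)}. \tag{3.2}$$

*Description of the construction:* Di Bernardino, Maume-Deschamps and Prieur decompose the distribution function additively, into a joint excess term, two lateral terms and a central term. Formula (2.2) is a multiplicative decomposition of the same kind. We lower each coordinate of $z$ until the corresponding lateral region contains $k$ observations, and we drop the exponential factor. Proposition 2 controls the resulting bias.

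The function $\hat S$ is the survival function of a measure $\hat P$ on the quadrant above $z$. Its $\hat k^2$ atoms pair an abscissa from one lateral region with an ordinate from the other.

**Remark 3** The method requires each of $x$ and $y$ to lie within the range of its own margin. It is their joint exceedance that lies beyond the data. The first bound of Proposition 2 shows that this requirement removes few thresholds.

## 4 Convergence results in the bivariate case

The first result holds for finite samples, uniformly over $\mathcal P$. The parameter $a$ measures the depth of extrapolation.

**Theorem 4** *Let $P\in\mathcal P$, $k\ge1$ and $0<\varepsilon\le1$.*

*(i) For every threshold and every $n$, $\ \mathbb P[\hat p>e^{5\varepsilon}p]\le Ce^{-ck\varepsilon^2}$.*

*(ii) For each $a\ge0$ there is a set $B$ of thresholds with*
$$H(B\cap D_T)\le55\,(1+a+\log k)^2\,T/\varepsilon\quad\text{for all }T>0$$
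*and with the following property. For all $z\notin B$ and $n\ge e^{-a}/S(z)$, with probability at least $1-Ce^{-ck\varepsilon^2}$,*
$$\sup_{z'\ge z}\frac{|\hat S(z')-S(z')|}{S(z)}\le C\varepsilon,\qquad \sup_A\frac{|\hat P(A)-P(A)|}{S(z)}\le C\sqrt\varepsilon . \tag{4.1}$$
*The second supremum is over all increasing Borel subsets of the quadrant above $z$.*

The proof is in the Appendix. The second bound is a version, beyond the data, of the Glivenko-Cantelli theorem of Blum (1955) for monotone sets.

**Corollary 5** *Let $P\in\mathcal P$ be asymptotically independent. Let $a_T\ge0$ and $k_T\to\infty$ satisfy $a_T+\log k_T=o(\sqrt{L_T})$. Then there are sets $G_T\subset D_T$ with $H_T(G_T)\to1$ such that both suprema in (4.1) tend to zero in probability, uniformly over $z\in G_T$ and $n\ge e^{-a_T}/S(z)$.*

*Proof:* Choose $\varepsilon_T\to0$ so slowly that $k_T\varepsilon_T^2\to\infty$ and $(1+a_T+\log k_T)^2=o(\varepsilon_TL_T)$. Apply Theorems 3(ii) and 4(ii). □

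Since $L_T\to\infty$, we may always take $a_T\to\infty$. The corollary then covers sample sizes for which the quadrant is empty with probability tending to one. In that regime there is also a distribution-free pivot.

**Theorem 6** *Let $P\in\mathcal P$ be asymptotically independent, let $a_T\to\infty$ with $a_T=o(\sqrt{L_T})$, and fix $k\ge1$. There are sets $G_T\subset D_T$ with $H_T(G_T)\to1$ such that, whenever $z_T\in G_T$ and $e^{-a_T}\le n_TS(z_T)\to0$,*
$$k^2\,S(z_T)/\hat p\ \xrightarrow{\ d\ }\ \Gamma\,\Gamma',$$
*where $\Gamma$ and $\Gamma'$ are independent Gamma variables with shape $k$ and scale $1$.*

The proof is in the Appendix. If $\mathbb P[q_1\le\Gamma\Gamma'\le q_2]=1-\alpha$, then $[q_1\hat p/k^2,\ q_2\hat p/k^2]$ has asymptotic coverage $1-\alpha$ at these thresholds.

## 5 The optimal rate and range of extrapolation

An *estimator* is now any sequence $\tilde p_n(z)$ of jointly measurable functions of the threshold and the sample. It may use the fact that the margins are exponential. Fix $\theta\in(0,1/3]$, and define the set of thresholds at which $\tilde p$ has accuracy $\delta$ to depth $a$:
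$$\mathcal A_P(\tilde p,a,\delta)=\Big\{z:\ P^n\Big[\Big|\log\frac{\tilde p_n(z)}{S_P(z)}\Big|\le\delta\Big]\ge1-\theta\ \text{ for all }n\ge \frac{e^{-a}}{S_P(z)}\Big\}.$$

**Theorem 7** *Fix $c_0>0$. As $T\to\infty$, let $W=W_T\to\infty$ with $W\le T$, and let $0\le a=a_T=o(W)$. Put*
$$\mathcal P_T=\{P\in\mathcal P:L_T\ge c_0W\},\qquad r=\frac{(a+\log W)^2}{W}.$$
*There are $K,\kappa>0$, depending only on $\theta$ and $c_0$, such that the following hold for all large $T$.*

*(i) For every $P\in\mathcal P_T$, the estimator (3.2) with $k=\lceil W^2\rceil$ satisfies*
$$H^P_T(\mathcal A_P(\hat p,a,Kr))\ge1-\theta.$$
*If $W=T$, the same holds with $k=\lceil\log^2n\rceil$.*

*(ii) If $c_0\le1/200$, then for every estimator there is $Q\in\mathcal P_T$ with*
$$H_T^Q(\mathcal A_Q(\tilde p,a,\kappa r))\le\theta . \tag{5.1}$$

*(iii) If $W=T$, then for every $P\in\mathcal P_T$ and every estimator, (5.1) holds for some $Q\in\mathcal P$ with*
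$$S_P\le S_Q\le S_P^{1-\theta},\qquad L_T(Q)\ge(1-\theta)L_T(P).$$

The proof is in the Appendix.

**Remark 4** The sets $\mathcal A_P$ decrease as $a$ increases. Hence, for $c_0\le1/200$, vanishing relative error at most thresholds is attainable uniformly over $\mathcal P_T$ if and only if $a=o(\sqrt W)$.

When $W=T$, $\log(1/p)$ is of order $T$ at most thresholds. If $np=e^{-a}$, then $\log n$ is also of order $T$, and the rate becomes $(a+\log\log n)^2/\log n$. By (iii), knowing that the law is close to a given one, for instance a Gaussian, does not improve this order.

## 6 Convergence results in the multivariate case

Fix $d\ge2$. Let $\mathcal P^{(d)}$ be the class of min-infinitely divisible laws with standard exponential margins. These are the laws with
$$S(x)=e^{-\Lambda(x)},\qquad \Lambda(x)=\nu\{\xi:\xi_i\le x_i\text{ for some }i\},$$
where $\nu$ is a measure on $(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ with Lebesgue margins on $(0,\infty)$. Define $H$, $D_T=[0,T]^d$, $H_T$ and $\mathcal A_P$ as before.

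Split the sample into two parts of size $n'=\lfloor n/2\rfloor$, with counting functions $N'$ and $N''$. With $k=\lceil\log^{2d}n\rceil$, let $\hat u_i$ be the largest $s\le x_i$ such that $N'(s,x_{-i})\ge k$. Put
$$\hat p=\prod_{\emptyset\ne B\subset\{1,\dots,d\}}\Big(\frac{N''(\hat u_B,x_{B^c})}{n'}\Big)^{(-1)^{|B|+1}}, \tag{6.1}$$
and $\hat p=0$ if this expression is undefined.

**Theorem 8** *Fix $c_0>0$, let $0\le a=a_T=o(T)$, and put $r=(a+\log T)^d/T^{d-1}$. Let $\mathcal P_T^{(d)}$ consist of the laws in $\mathcal P^{(d)}$ with $H(D_T)\ge c_0T^d$. There are $K,\kappa>0$, depending only on $d,\theta,c_0$, such that for all large $T$:*

*(i) the estimator (6.1) satisfies $H_T^P(\mathcal A_P(\hat p,a,Kr))\ge1-\theta$ for every $P\in\mathcal P_T^{(d)}$;*

*(ii) if $c_0\le2^{-d^2-d}$, then for every estimator (5.1) holds for some $Q\in\mathcal P_T^{(d)}$.*

The proof is in the Appendix. In this class the attainable depth is $a=o((\log n)^{1-1/d})$, so it increases with the dimension.

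## 7 Examples

**Example 1** [Standard models] A Gaussian copula with $0\le\rho<1$ satisfies (P), and $L_T\sim\frac{1-\rho}{2(1+\rho)}T$. An inverted max-stable law with stable tail dependence function $l$ has $\Lambda=l$ and $L_T=(l(1,1)-1)T/2$. Theorem 7 applies to both with $W=T$, provided $l(1,1)>1$.

**Example 2** [No asymptotic regularity] Let $\mu$ have density $\varphi(x,y)\,xy/(x+y)^3$, where $\varphi$ is any measurable function with values in $[0,1]$. Its marginal densities are at most $1/2$. Placing the missing marginal mass on the lines at infinity gives a law in $\mathcal P$ with $L_T\ge T/4$. So Theorem 7 applies with $W=T$.

Now let $\varphi$ alternate between $0$ and $1$ on rapidly growing ranges of $x\vee y$. Then $\Lambda(t,t)/t$ oscillates between $7/4$ and $2$. The assumptions of Theorem A, of Ledford and Tawn, of Wadsworth and Tawn, and of de Valk each force this ratio to converge, so all of them fail.

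**Example 3** [The exceptional set is needed] For the Marshall-Olkin law $\Lambda=x+y-\frac12(x\wedge y)$ we have $L_T=T/4$. By lack of memory, $C^*_{(t,t)}=C^*\ne\Pi$ for all $t$. The diagonal has $H$-measure $T/2$ in $D_T$, so the order $T$ in Theorem 3(i) is attained.

**Example 4** [Asymptotic dependence] Suppose $\chi\ge\chi_0>0$, as for the survival Clayton copula simulated by Di Bernardino, Maume-Deschamps and Prieur. Then $S(x,y)\ge\chi_0e^{-(x\vee y)}$. So $nS(x,y)\to0$ forces one coordinate beyond the range of its own margin, where a marginal model such as theirs is needed.

**Example 5** [Stochastic monotonicity cannot replace (P)] Let
$$\Lambda=\sqrt{x^2+y^2}+\delta\sum_\Delta\omega_\Delta\psi_\Delta,\qquad \omega_\Delta\in[0,1].$$
Here $\Delta$ ranges over the unit lattice squares in the cone $x/2\le y\le2x$. The $\psi_\Delta$ are translates of one smooth function, positive inside $\Delta$ and zero elsewhere.

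Consider the expressions
$$\Lambda_x\Lambda_y-\Lambda_{xy},\qquad\Lambda_{xx}+\Lambda_x(1-\Lambda_x),\qquad\Lambda_{yy}+\Lambda_y(1-\Lambda_y).$$
For $\delta=0$ they are nonnegative everywhere and bounded away from zero on the cone. So they remain nonnegative for small $\delta>0$. Then $e^{-\Lambda}$ is a survival function, each variable is stochastically increasing in the other, and $\chi$ decays exponentially.

Changing one $\omega_\Delta$ from $0$ to $1$ multiplies $S(z)$, for $z\in\Delta$, by $e^{-\delta\psi_\Delta(z)}$. It changes the law only inside $\Delta$, which has probability $O(S(z))$. When $nS(z)\to0$ this change is undetectable, and this is so for every square of the cone.

## 8 Appendix: proofs and auxiliary results

We use three standard results.

**Theorem C** (Mecke equation; Last and Penrose (2017), Theorem 4.4) *Let $\Phi$ be a Poisson process with $\sigma$-finite intensity $\nu$, and let $F\ge0$ be measurable. Then*
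$$\mathbb E\sum F(\xi^1,\dots,\xi^j,\Phi\setminus\{\xi^1,\dots,\xi^j\})=\int\mathbb E F(\xi^1,\dots,\xi^j,\Phi)\,d\nu^{\otimes j},$$
*where the sum is over $j$-tuples of distinct points of $\Phi$.*

**Theorem D** (Chernoff bounds) *Let $N$ be binomial with mean $\lambda\le\lambda'$, and let $0<\varepsilon\le1$. Then $\mathbb P[N\le e^{-\varepsilon}\lambda]\le e^{-c\lambda\varepsilon^2}$ and $\mathbb P[N\ge e^\varepsilon\lambda']\le e^{-c\lambda'\varepsilon^2}$.*

**Theorem E** (Massart (1990)) *The empirical distribution function of $j$ i.i.d. real variables is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2j\varepsilon^2}$.*

### 8.1 Upper bounds

**Lemma 9** *Let $P\in\mathcal P$, $p=S(z)$ and $0<\varepsilon\le1$. With probability at least $1-Ce^{-ck\varepsilon^2}$ we have $\hat p\le e^{5\varepsilon}p$. If also $b\ge1$, $z\notin E_b$ and $ek\le npe^b$, then with probability at least $1-Ce^{-ck\varepsilon^2}$,*
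$$|\log(\hat p/p)|\le5\varepsilon+\beta_b(z),\qquad\sup_{z'\ge z}|\hat S(z')-S(z')|\le C(\varepsilon+\beta_b(z)+e^{-b})\,p .$$

*Proof:* Put $k_0=k\vee np$ and $k_\pm=(ke^{\pm\varepsilon})\vee np$. Then $k_+/k_0\le e^\varepsilon$ and $k_0/k_-\le e^\varepsilon$. When they exist, let $u_\pm\le x$ and $v_\pm\le y$ be the largest solutions of
$$nS(u_\pm,y)=k_\pm,\qquad nS(x,v_\pm)=k_\pm.$$
By (2.2),
$$np\cdot nS(u_\pm,v_\pm)=k_\pm^2\,e^{\mu((u_\pm,x]\times(v_\pm,y])}. \tag{8.1}$$

If $u_-$ does not exist, then $nS(0,y)<ke^{-\varepsilon}$. By Theorem D, $\hat p=0$ with the required probability. The same holds if $v_-$ does not exist, so assume that both exist.

By Theorem D, the following hold outside an event of probability $Ce^{-ck\varepsilon^2}$:

- $|\log(\hat k/k_0)|\le\varepsilon$;
- each of the counts $N(u_\pm,y)$, $N(x,v_\pm)$, $N(u_\pm,v_\pm)$ that is defined lies strictly within a factor $e^\varepsilon$ of its mean.

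We work on this event. If $u_-<x$, then $k_-=ke^{-\varepsilon}$, so $N(u_-,y)<k$. Hence $\hat u\le u_-$ whenever $\hat u$ exists, and this is also true if $u_-=x$. Likewise $\hat v\le v_-$. By (3.2) and (8.1),
$$\hat p/p\le e^{3\varepsilon}k_0^2/k_-^2\le e^{5\varepsilon}.$$

Under the additional hypotheses, $k_+\le npe^b\le nS(0,y)\wedge nS(x,0)$. So $u_+\in I_b(z)$ and $v_+\in J_b(z)$ exist. Since $N(u_+,y)>k$, the threshold $\hat u$ exists and $\hat u\ge u_+$. Likewise $\hat v\ge v_+$. Therefore
$$\hat p/p\ge e^{-3\varepsilon-\beta_b(z)}k_0^2/k_+^2\ge e^{-5\varepsilon-\beta_b(z)}.$$

For the uniform bound, write $\hat S(s,t)=\hat p\,\hat f(s)\hat g(t)$, where $\hat f(s)=N(s,\hat v)/\hat k$ and $\hat g(t)=N(\hat u,t)/\hat k$. We compare $\hat f$ with $f$ in three steps.

First, the $\hat k$ observations counted by $N(x,\hat v)$ are among those counted by $N(x,v_+)$, and $k\le N(x,v_+)\le e^{3\varepsilon}\hat k$. So $\hat f$ is uniformly within $3\varepsilon$ of $N(\cdot,v_+)/N(x,v_+)$.

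Second, apply Theorem E conditionally on which observations are counted by $N(x,v_+)$. Outside a further event of probability $2e^{-2k\varepsilon^2}$, that ratio is uniformly within $\varepsilon$ of
$$\frac{S(s,v_+)}{S(x,v_+)}=f(s)\,e^{-\mu((x,s]\times(v_+,y])}.$$

Third, this differs from $f(s)$ by at most $\beta_b(z)$ if $s\in I_b(z)$, and by at most $f(s)\le e^{-b}$ otherwise.

The same steps apply to $\hat g$. By (2.3), the same two cases give $|S(s,t)/p-f(s)g(t)|\le\beta_b(z)+e^{-b}$. Adding these errors to $|\hat p/p-1|\le C\varepsilon+\beta_b(z)$ completes the proof. □

**Proof [Theorem 4]:** Part (i) is contained in Lemma 9. For (ii), take
$$b=1+a+\log k,\qquad B=E_b\cup\{\beta_b>\varepsilon\}.$$
By Proposition 2, $H(B\cap D_T)\le3bT+52b^2T/\varepsilon\le55b^2T/\varepsilon$. The condition $np\ge e^{-a}$ gives $ek\le npe^b$. We may assume $k\varepsilon^2\ge1$, since otherwise the claim is empty for $C$ large. Then $e^{-b}\le\varepsilon$, and Lemma 9 gives the first bound in (4.1).

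For the second, let $\Pi_z$ be the product of the laws with survival functions $f$ and $g$. By the first bound and (2.3), both $\hat P/p$ and $P/p$ are within $C\varepsilon$ of $\Pi_z$ on every rectangle of the quadrant.

Cut $[x,\infty)$ into $j$ intervals $[s_{i-1},s_i)$, each of probability $1/j$ under $f$. The vertical sections $A_s$ of an increasing set are half-lines or empty, and they increase with $s$. With $A_\infty=[y,\infty)$,
$$\bigcup_i[s_{i-1},s_i)\times A_{s_{i-1}}\ \subset\ A\ \subset\ \bigcup_i[s_{i-1},s_i)\times A_{s_i}.$$
By telescoping, the $\Pi_z$-measures of the two unions differ by at most $1/j$. Hence $|\hat P(A)-P(A)|/p\le Cj\varepsilon+2/j$. Take $j=\lceil\varepsilon^{-1/2}\rceil$. □

**Proof [Theorem 6]:** Put $b=2a_T$ and $G_T=D_T\setminus(E_b\cup\{\beta_b>\varepsilon_T\})$, where $\varepsilon_T\to0$ and $b^2=o(\varepsilon_TL_T)$. Then $H_T(G_T)\to1$ by Proposition 2 and Theorem 3(ii).

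Fix $\alpha,\alpha'>0$. We have $np\to0$ and $npe^b\to\infty$. So, for large $T$, the equations $nS(u,y)=\alpha$ and $nS(x,v)=\alpha'$ have smallest solutions $u(\alpha)<x$ and $v(\alpha')<y$. These lie in $I_b(z)$ and $J_b(z)$ respectively.

The regions counted by $N(u(\alpha),y)$ and $N(x,v(\alpha'))$ overlap in a set of probability $p=o(1/n)$. The two counts therefore converge to independent Poisson variables with means $\alpha$ and $\alpha'$.

Put $U=nS(\hat u,y)$ and $V=nS(x,\hat v)$, which are defined with probability tending to one. The event $\{U\le\alpha\}$ equals $\{N(u(\alpha),y)\ge k\}$, and similarly for $V$. Hence $(U,V)\to(\Gamma,\Gamma')$ in distribution.

By (2.2), the count $N(u(\alpha),v(\alpha'))$ has mean $\alpha\alpha'e^{o(1)}/(np)\to\infty$. So
$$np\,N(u(\alpha),v(\alpha'))\to\alpha\alpha'\quad\text{in probability.}$$
Apply this on fine finite grids in compact subsets of $(0,\infty)^2$. Monotonicity of $N$ then gives $np\,N(\hat u,\hat v)=UV+o_{\mathbb P}(1)$. Finally, $\hat k=k$ with probability tending to one, and in that case $k^2p/\hat p=np\,N(\hat u,\hat v)$. □

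**Proof [Theorem 7(i)]:** Put $b=a+2\log W+4$ and $\varepsilon=(\log W)/W$. Discard the set $E_b\cup\{\beta_b>K_1b^2/W\}$, where $K_1$ is a constant. For large $T$ we have $K_1b^2/W\le b$. By Proposition 2, the discarded part of $D_T$ has $H$-measure at most
$$3bT+52\,TW/K_1.$$
Since $H(D_T)\ge c_0TW$, its proportion is at most $\theta/2$ for $K_1$ and $T$ large.

With $k=\lceil W^2\rceil$ and $np\ge e^{-a}$ we have $ek\le npe^b$ and $k\varepsilon^2\to\infty$. At the remaining thresholds, Lemma 9 bounds the error by $5\varepsilon+K_1b^2/W\le Kr$, with probability tending to one uniformly.

Now let $W=T$ and $k=\lceil\log^2n\rceil$. Discard also $D_{\gamma T}$, which has $H$-measure at most $T+\gamma^2T^2$. For a small fixed $\gamma$, its proportion is at most $\theta/2$. At the remaining thresholds, $n_0=e^{-a}/p$ satisfies $\gamma T/2\le\log n_0\le2T$. For $n\ge n_0$ it follows that
$$k\ge\gamma^2T^2/4,\qquad k/n\le2\log^2(n_0)/n_0\le8T^2pe^a.$$
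So again $k\varepsilon^2\to\infty$ and $ek\le npe^b$, and Lemma 9 applies. □

**The hazard measure in dimension $d$.** Each coordinate of the minimum of the Poisson process is attained by an almost surely unique point. This induces a partition of $\{1,\dots,d\}$. Applying Theorem C to each partition, as in Lemma 1, gives
$$H=\lambda_1\cdots\lambda_d\,dx+H',\qquad \lambda_i(x)=\nu(\xi_j>x_j\ \forall j\ne i\mid\xi_i=x_i)\in[0,1]. \tag{8.2}$$
The first term comes from the partition into singletons. Along the $i$-th coordinate, $\Lambda$ is an integral of $\lambda_i$. A partition with $j$ blocks gives mass at most $W^j$ to a cube of side $W$, because $\nu$ has Lebesgue margins. So $H'$ gives mass $O(W^{d-1})$ to every cube of side $W\ge1$.

**Proof [Theorem 8(i)]:** For $u\le x$, inclusion-exclusion gives
$$\sum_{B\subset\{1,\dots,d\}}(-1)^{|B|}\log S(u_B,x_{B^c})=(-1)^d\,\nu\Big(\prod_i(u_i,x_i]\Big). \tag{8.3}$$
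Fix a small $\gamma>0$. Put $b=a+(2d+1)\log T$ and $h=b/\gamma$, so that $h\le\gamma T$ for large $T$. Let $e_i$ be the coordinate vectors. We discard three parts of $D_T$ in turn.

1. The points with $\min_ix_i\le\gamma T$. They have volume at most $d\gamma T^d$.
2. The points with $\Lambda(x)-\Lambda(x-he_i)<b$ for some $i$. Cut each line in direction $i$ into segments of length $h$. At such a point, $\Lambda$ exceeds its value at the left end of the segment by less than $b$. So these points have $\lambda_i\,dx_i$-measure at most $b$ in each segment. Their total mass under the first term of (8.2) is at most $d\,b\lceil T/h\rceil T^{d-1}\le2d\gamma T^d$.
3. The points with $\nu(\prod_i(x_i-h,x_i])>h^dT^{1-d}/\gamma$. The left side has integral at most $h^dT$ over $D_T$, so they have volume at most $\gamma T^d$.

By (8.2), the discarded $H$-measure is at most $(3d+1)\gamma T^d+O(T^{d-1})$. This is at most $\theta c_0T^d$ for $\gamma$ small and $T$ large.

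At a remaining point, $n_0=e^{-a}/p$ satisfies $\gamma T/2\le\log n_0\le dT$. As in the previous proof, $n\ge n_0$ implies $k\ge(\gamma T/2)^{2d}$ and $ek\le n'pe^b$ for large $T$. Hence $n'S(x-he_i)\ge ek$. By Theorem D, with probability tending to one,
$$\hat u_i\ge x_i-h\quad\text{and}\quad n'S(\hat u_i,x_{-i})\ge k/e\qquad\text{for all }i.$$
(The second inequality is automatic if $n'p\ge k/e$. Otherwise apply Theorem D at a point $s$ with $n'S(s,x_{-i})=k/e$.)

Condition on the first half of the sample. All counts in (6.1) then have mean at least $k/e$. With probability tending to one, they are within a factor $\exp(T^{1-d})$ of their means. By (8.3),
$$|\log(\hat p/p)|\le2^dT^{1-d}+h^dT^{1-d}/\gamma\le Kr.\qquad\square$$

### 8.2 Lower bounds

The next lemma is a reduction in the style of Assouad's method (see Tsybakov (2009)). Write $|G|$ for Lebesgue measure.

**Lemma 10** *Consider finitely many disjoint cubes $\Delta\subset(0,\infty)^d$ of side $h$, with lower vertices $x_\Delta$. Suppose that, for all $\omega_\Delta\in[0,1]$, the measure $\nu_\omega=\nu_0+\sum_\Delta\omega_\Delta\sigma_\Delta$ is the exponent measure of a law $Q_\omega\in\mathcal P^{(d)}$. Write $\log S_\omega=\log S_0+\sum_\Delta\omega_\Delta\phi_\Delta$, and assume that:*

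*(a) $\sigma_\Delta$ is carried by $\{\xi>x_\Delta\}$ and has total variation at most $4\ell$;*

*(b) $\phi_\Delta=0$ outside the orthant $\{x>x_\Delta\}$;*

*(c) $8\ell e^{dh-a}<1/3$.*

*Let $G$ be a Borel subset of $(\bigcup\Delta)\setminus D_a$ such that $|\phi_\Delta|\ge\delta>0$ on $G\cap\Delta$ for every $\Delta$. Then, for every estimator and every integer $M\ge1$, some $\omega$ satisfies*
$$|G\cap\mathcal A_{Q_\omega}(\tilde p,a,\delta/(3M))|\le|G|/M .$$

*Proof:* Fix $z\in G\cap\Delta$ and all coordinates of $\omega$ except $\omega_\Delta$. Let $\omega_\Delta$ range over $\{1/M,\dots,1\}$. The $M$ values of $\log S_\omega(z)$ are at least $\delta/M$ apart.

Let $p_0$ be the smallest value of $S_\omega(z)$, and put $n=\lceil e^{-a}/p_0\rceil$. This sample size is admissible for all $M$ laws. Since $z\notin D_a$, we have $p_0\le e^{-a}$, and so $n\le2e^{-a}/p_0$.

By (b), the $M$ laws agree outside the orthant above $x_\Delta$. They give that orthant a common probability, at most $e^{dh}p_0$, because $\Lambda$ is 1-Lipschitz in each coordinate. Conditionally on the orthant, each is the law of the minimum of a Poisson process. By (a), any two of these processes can be coupled to agree with probability at least $1-4\ell$. The total variation distance between two $n$-sample laws is therefore at most
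$$n\,e^{dh}p_0\cdot4\ell\le8\ell e^{dh-a}<1/3 .$$

The $M$ events on which the estimator has accuracy $\delta/(3M)$ are disjoint. At most one of them can then have probability at least $2/3$ under its own law. Choose the $\omega_\Delta$ independently and uniformly in $\{1/M,\dots,1\}$, and apply Fubini's theorem. □

**Proof [Theorems 7(ii) and 8(ii)]:** We treat both together. For Theorem 7 take $d=2$, and for Theorem 8 take $W=T$. Replacing $W$ by $T/\lfloor T/W\rfloor\in[W,2W]$ changes the rate by a bounded factor, so we may assume that $T/W$ is an integer.

Let $\nu_0$ have density $W^{1-d}$ on $U=\bigcup_{j\ge0}(jW,(j+1)W]^d$. Put $V=|U\cap D_T|=TW^{d-1}$. Let $h_0=(a+\log W)/(2d)$, and choose $h\in[h_0/2,h_0]$ with $W/h$ an integer. Tile $U\cap D_T$ by cubes $\Delta$ of side $h$.

Let $\psi=1_{(0,1/2]}-1_{(1/2,1]}$, and let $\sigma_\Delta$ have density
$$\tfrac12W^{1-d}\prod_i\psi\big((\xi_i-x_{\Delta,i})/h\big).$$
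Then $\nu_\omega\ge\nu_0/2$, and $\nu_\omega$ has Lebesgue margins. The function $\phi_\Delta(x)=\sigma_\Delta\{\xi>x\}$ vanishes outside $\Delta$. Inside $\Delta$, its absolute value is $\frac12W^{1-d}$ times the product of the distances from each $x_i$ to the nearer end of the corresponding side.

Fix a small $\gamma>0$. Let $G$ consist of the points outside $D_a$ whose distance to the boundary of their cube is at least $\gamma h$. Take
$$\ell=h^dW^{1-d},\qquad\delta=\gamma^d\ell/2,\qquad M=\lceil1/\gamma\rceil.$$
Conditions (a) and (b) hold. Condition (c) holds for large $T$, because $\ell e^{dh-a}\le h_0^de^{-dh_0}\to0$. Let $Q$ be the law given by Lemma 10. Write $\mathcal A$ for its accuracy set at level $\delta/(3M)$, a level that is at least a constant times $r$.

The minimum of the Poisson process lies in the first diagonal block that contains a point. So $H^Q$ is carried by $U$, and (8.2) gives
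$$H^Q(\mathcal A\cap D_T)\le(2d+1)\gamma V+a^d+O(V/W).$$
On the lower subcube of side $W/2$ in each block, $\lambda_i\ge2^{-d}$ for all $i$. Hence $H^Q(D_T)\ge2^{-d^2-d}V$. Since $a^d=o(V)$, (5.1) follows for $\gamma$ small and $T$ large.

The last bound also places $Q$ in the class of Theorem 8. For $d=2$, together with Theorem 3(ii), it gives $L_T(Q)\ge(W/64-1)/2\ge W/200$ for large $T$. □

**Proof [Theorem 7(iii)]:** The given exponent measure $\nu$ may be singular, so we perturb it by undoing some of its inversions. Fix a small $\gamma\le\theta$, and put
$$h=(a+\log T)/4,\qquad\ell=\gamma^2h^2/(4T).$$
Cover $(0,T]^2$ by a grid of squares $\Delta=(x_0,x_1]\times(y_0,y_1]$ of side $h$. For large $T$, the grid lies in $D_{2T}$ and has at most $2T/h$ rows and columns.

*Construction.* Associate with $\Delta$ the strips
$$\Delta^{\uparrow}=(x_0,x_1]\times(y_1,\infty],\qquad\Delta^{\to}=(x_1,\infty]\times(y_0,y_1].$$
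Each has $\nu$-measure at most $h$. Call $\Delta$ *active* if both have measure at least $\gamma h$. For an active square, let $\xi$ and $\zeta$ be independent, with laws given by $\nu$ normalized on $\Delta^\uparrow$ and on $\Delta^\to$. Put
$$\sigma_\Delta=\ell\,\mathbb E[\delta_{\xi\wedge\zeta}+\delta_{\xi\vee\zeta}-\delta_\xi-\delta_\zeta],$$
ignoring any mass at $(\infty,\infty)$. This signed measure has zero margins on $(0,\infty)$ and satisfies (a). Let $\nu_\omega=\nu+\sum\omega_\Delta\sigma_\Delta$, with the sum over active squares.

A point belongs to at most $4T/h$ strips. Each of them removes at most a fraction $\ell/(\gamma h)$ of $\nu$ at that point. The total fraction is at most $\gamma$. Hence
$$\nu_\omega=(1-\gamma)\nu+\gamma\nu'_\omega, \tag{8.4}$$
where $\nu'_\omega$ is a nonnegative measure with Lebesgue margins. In particular $Q_\omega\in\mathcal P$.

Evaluating the four atoms of $\sigma_\Delta$ gives
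$$\phi_\Delta(x,y)=\ell\;\mathbb P[\xi_1\le x,\ \xi_2>y]\;\mathbb P[\zeta_2\le y,\ \zeta_1>x]\ \ge0 .$$
So (b) holds and $S_\omega\ge S$. By (8.4), $S_\omega\le S^{1-\gamma}$ and $L_T(Q_\omega)\ge(1-\gamma)L_T(P)$. Condition (c) holds for large $T$, because $8\ell e^{2h-a}\le2h^2e^{-2h}\to0$.

*The perturbations reach most thresholds.* Inside an active square,
$$\phi_\Delta(x,y)=\ell\,\mathbb P[\xi_1\le x]\,\mathbb P[\zeta_2\le y],$$
and both distribution functions are continuous. Let $G'$ be the set of points of active squares at which both are at least $\gamma$.

Consider the inversions of $\nu$ with corner in $\Delta\setminus G'$. Those with one of their two points in $\Delta$ have measure at most $2h\mu(\Delta)$. The others belong to $\Delta^\uparrow\times\Delta^\to$. They have measure at most $\gamma h^2$ if $\Delta$ is not active, and at most $2\gamma h^2$ if it is. Summing over the grid,
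$$m(D_T\setminus G')\le8\gamma T^2+4hT .$$

*Conclusion.* Apply Lemma 10 with $G=G'\setminus D_a$, $\delta=\gamma^2\ell$ and $M=\lceil1/\gamma\rceil$. Let $Q$ be the resulting law, and let $\mathcal A$ be its accuracy set at level $\delta/(3M)$, which is a constant multiple of $r$. Then $|G\cap\mathcal A|\le4\gamma T^2$.

By Lemma 1 and (8.4), the density of $m^Q$ exceeds that of $m$ by at most $2\gamma$. Since $m$ has density at most $1$,
$$H^Q(\mathcal A\cap D_T)\le T+2\gamma T^2+(8\gamma T^2+4hT)+a^2+4\gamma T^2\le15\gamma T^2$$
for large $T$. On the other hand, $H^Q(D_T)\ge(1-\gamma)c_0T^2$ by Theorem 3(ii). Choosing $\gamma$ with $15\gamma\le\theta(1-\gamma)c_0$ gives (5.1). □

## References

Balkema, A. A. and Resnick, S. I. (1977). Max-infinite divisibility. *J. Appl. Probab.* 14, 309–319.

Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* 26, 527–529.

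Dabrowska, D. M. (1988). Kaplan-Meier estimate on the plane. *Ann. Statist.* 16, 1475–1489.

de Valk, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* 19, 687–717.

Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39, 262–268.

Di Bernardino, E., Maume-Deschamps, V. and Prieur, C. Estimating bivariate tail. Preprint.

Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli* 10, 251–280.

Drees, H. and de Haan, L. (2015). Estimating failure probabilities. *Bernoulli* 21, 957–1001.

Fienberg, S. E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika* 59, 591–603.

Harris, R. (1970). A multivariate definition for increasing hazard rate distribution functions. *Ann. Math. Statist.* 41, 713–717.

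Joe, H. (1997). *Multivariate Models and Dependence Concepts.* Chapman and Hall.

Juri, A. and Wüthrich, M. V. (2003). Tail dependence from a distributional point of view. *Extremes* 6, 213–246.

Lalancette, M., Engelke, S. and Volgushev, S. (2021). Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. *Ann. Statist.* 49, 2552–2576.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Ledford, A. W. and Tawn, J. A. (1997). Modelling dependence within joint tail regions. *J. Roy. Statist. Soc. B* 59, 475–499.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wadsworth, J. L. and Tawn, J. A. (2013). A new representation for multivariate tail probabilities. *Bernoulli* 19, 2689–2714.
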